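\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Sharp and High-Dimensional Theory for Penalized Estimation\\ of Causal Networks From Discrete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized likelihood is a standard tool for learning a causal directed acyclic graph (DAG) from categorical data. For the multi-logit model with a group norm penalty, Gu, Fu and Zhou obtained $\sqrt n$-consistency of a global optimizer when the number of nodes $p$ is fixed, causal effects do not cancel, and each node is intervened on in $m\gg\sqrt n$ of the $n$ samples. In this article, we remove the assumption on cancellation and show that, for fixed $p$, it is enough that $m\to\infty$ and that the tuning parameter is $o(m)$. Neither condition can be dropped. We then prove finite-sample error bounds for the same estimator in any dimension. With randomly targeted interventions, its error per node vanishes as soon as $\log p=o(n)$. Finally, when the penalty is capped, every global optimizer recovers a DAG of bounded in-degree exactly from $m=O(\log(np))$ interventional samples per node, while every method needs order $\log p$. The results require no faithfulness, no assumed score gap between graphs, and no restriction on the graphs that are searched.
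\end{abstract}

\section{Introduction}\label{sec:intro}

A causal Bayesian network describes a system of random variables by a directed acyclic graph (DAG) and one conditional distribution for each node. Observational data usually leave the directions of some edges undetermined, so experiments are needed. Experimental samples are expensive, and the networks of interest are large. One would therefore like to know how few such samples a given estimator needs, and how this number depends on the size of the network.

For categorical data, \citet{GFZ} model each node by a multi-logit regression and maximize a group norm penalized likelihood over all DAGs, extending the Gaussian method of \citet{FZ}. Their main theorem gives a $\sqrt n$-consistent global optimizer under the following conditions. The number of nodes $p$ is fixed. The true parameter is \emph{natural}, meaning that an intervention on a node affects each of its descendants. The tuning parameter $\lambda_n$ and the number $m$ of interventional samples per node satisfy $\lambda_n\ll\sqrt n\ll m$. They leave open the case of growing $p$, nonasymptotic error bounds, and concave group penalties.

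Other theory is of two kinds. The first concerns global optimizers of a score. For Gaussian DAGs, \citet{vdGB} and \citet{AAZ} treat high-dimensional observational data, using conditions on the representations of the distribution under other orderings of the nodes, and \citet{HB} treat interventional data with $p$ fixed. For generalized linear DAGs, \citet{YAZ} prove $\sqrt n$-consistency in the large-sample limit. The closest finite-sample result that we know is that of \citet{DLA}, which covers logistic DAGs with a concave penalty. It concerns observational data and a sparsest representation of their distribution. It assumes a likelihood gap between orderings, requires $n\gtrsim p^4\log n$, and gives a squared error per node of order $p\log(np)/n$.

The second kind concerns procedures built for interventional data. \citet{BH} recover a faithful discrete network from a number of samples of order $p^2\log p$ when the in-degree is bounded. \citet{ABDK} learn and test causal models on a given graph, \citet{ABBKS} study two variables with many levels, and \citet{ZL} give finite-sample bounds for a latent linear model. \citet{MZU} identify the graph at the population level under a relaxation of faithfulness. These results do not describe the optimizer of a penalized likelihood.

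The analysis of that optimizer has two obstacles. A wrong DAG may fit the observational data exactly, so the evidence against it is of order $m$, while the log-likelihood of a single node fluctuates on the scale $\sqrt n$. In addition, there are exponentially many wrong DAGs, and the evidence against a graph must be shown to add up over its wrong parent sets. In this paper we overcome both obstacles and obtain three improvements of the theorem of \citet{GFZ}.
\begin{enumerate}
\item For fixed $p$, naturalness is unnecessary, and $\lambda_n\ll\sqrt n\ll m$ can be replaced by $m\to\infty$ and $\lambda_n\ll m$ (Theorem~\ref{thm:fixed}). These two conditions are sharp.
\item The unmodified estimator obeys finite-sample error bounds for every $p$. They imply consistency per node for $\log p=o(n)$ when intervention targets are drawn at random (Theorem~\ref{thm:group}).
\item With a capped penalty, the global optimizer has exactly the true graph once $m\gtrsim\log(np)$ (Theorem~\ref{thm:cap}). This order is optimal whenever $n$ is at most polynomial in $p$. With random targets, $O(\log p)$ samples in total suffice.
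\end{enumerate}

Several ingredients come from earlier work. The cancellation of unaffected factors in a ratio of interventional distributions is classical \citep{Pearl} and underlies contrastive methods such as that of \citet{Buchholz}. Divergences between causal models are studied by \citet{Wild}. \citet{DP} and \citet{ABDK} bound the Hellinger distance between networks from above by local distances, whereas we need bounds from below. We pass from one parameter value to all of them by the coding argument of \citet{BC}, with random rounding as in \citet{BHLL} and \citet{CB}. The capped penalty is taken from \citet{Zhang10}; see \citet{ZZ} for the relation between concave and $\ell_0$ penalties.

Section~\ref{sec:form} sets up the model, the designs and the estimators. Section~\ref{sec:fixed} treats fixed $p$, Section~\ref{sec:finite} gives the finite-sample results, and Section~\ref{sec:lower} gives lower bounds. Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

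\section{Problem Formulation}\label{sec:form}

\subsection{The multi-logit model}

Let $p\ge2$, let $X_j$ take values in $\{1,\dots,r_j\}$ with $r_j\ge2$, and put $r=\max_jr_j$. For each node $j$ and level $l$ there is an intercept $\beta_{jl0}$, and there are coefficients $\beta_{jli}(a)$ for $i\ne j$ and $a=2,\dots,r_i$. With the convention $\beta_{jli}(1)=0$, the conditional probability of $x_j$ in a configuration $x=(x_1,\dots,x_p)$ is
\begin{equation}\label{eq:model}
\theta_j^\beta(x)=\frac{\exp\eta_{jx_j}(x)}{\sum_{l}\exp\eta_{jl}(x)},
\qquad \eta_{jl}(x)=\beta_{jl0}+\sum_{i\ne j}\beta_{jli}(x_i).
\end{equation}
The group $\beta_{j\cdot i}$ collects the $\beta_{jli}(a)$ over $l$ and $a$, and $\beta_j$ collects all parameters of node $j$. Sums and maxima over $i$ always run over nodes $i\neq j$, and so exclude the intercepts. The graph $\G_\beta$ has an edge $i\to j$ when $\beta_{j\cdot i}\ne0$. We call $\beta$ acyclic if $\G_\beta$ is a DAG. As in \citet{GFZ}, the parameter space $\Omega$ consists of the acyclic arrays with
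\begin{equation}\label{eq:constraint}
\beta_{j10}=0,\qquad \sum_l\beta_{jli}(a)=0\quad\text{for all }j,i,a.
\end{equation}
The true parameter is $\beta^*\in\Omega$, with graph $\G^*$ and conditional probabilities $\theta_j^*$.

\subsection{Experimental designs}

An intervention on node $k$ draws its value from a distribution $q_k$, independently of its parents. If the set of targets is $M$, the joint distribution is
\[
P_M^\beta(x)=\prod_{k\in M}q_k(x_k)\prod_{j\notin M}\theta_j^\beta(x).
\]
We write $P_k^\beta$ for $P^\beta_{\{k\}}$ and $P_M^*$ for $P_M^{\beta^*}$. The data are $n$ independent rows $(M_h,\mathcal X_h)$, where the target set $M_h$ is known and $\mathcal X_h\sim P^*_{M_h}$. We consider two designs.
\begin{itemize}
\item[(D1)] \emph{Single targets.} There are $n_k\ge1$ rows with $M_h=\{k\}$ for each $k$, and $n_0\ge0$ observational rows. Put $m=\min_{k\ge1}n_k$, $N=n-\max_{k\ge1}n_k$ and $\bar P=P^*_\varnothing$.
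\item[(D2)] \emph{Random targets.} In each row, each node is targeted independently with probability $\alpha\in(0,1/2]$. Put $m=\alpha n$ and $N=(1-\alpha)n$, and let $\bar P$ be the distribution of $\mathcal X_h$.
\end{itemize}
Design (D1) is the one analyzed by \citet{GFZ}. In both designs, $m$ counts the rows in which a node is targeted, $N$ counts those in which it is not, and $m\le N\le n$.

\subsection{Group norm and capped penalties}

Let $\mathcal O_j=\{h:j\notin M_h\}$. Up to a constant, the log-likelihood is $\ell(\beta)=\sum_j\ell_j(\beta_j)$, where $\ell_j(\beta_j)=\sum_{h\in\mathcal O_j}\log\theta_j^\beta(\mathcal X_h)$. The estimator $\hat\beta$ of \citet{GFZ} minimizes\footnote{This is the definition in their Section~2. Their Appendix expresses $q_k$ through the intercepts of node $k$ and keeps its factor in the likelihood. Here $q_k$ is arbitrary and need not be known.}
\begin{equation}\label{eq:f}
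f_\lambda(\beta)=\sum_jf_{\lambda,j}(\beta_j),\qquad
f_{\lambda,j}(\beta_j)=-\ell_j(\beta_j)+\lambda\sum_i\norm{\beta_{j\cdot i}}_2,
\end{equation}
over $\Omega$. We also study the capped objective
\begin{equation}\label{eq:g}
g_\lambda(\beta)=-\ell(\beta)+\sum_{j,i}\min\{\lambda\norm{\beta_{j\cdot i}}_2,\ \lambda^2/n\}.
\end{equation}
Since this penalty is bounded, we minimize $g_\lambda$ over the compact set $\Omega_n=\{\beta\in\Omega:\norm{\beta}_\infty\le n^2\}$. Both programs search over all DAGs on $p$ nodes.

\section{Asymptotic Theory}\label{sec:fixed}

We make the following assumption throughout.
\begin{itemize}
\item[(A1)] For some $\kappa>0$, we have $\theta_j^*(x)\ge\kappa$ and $q_j(x_j)\ge\kappa$ for all $j$ and $x$.
\end{itemize}
It implies $r\le1/\kappa$. For fixed $p$ it places no restriction on $\beta^*$ and says only that each $q_j$ has full support.

Put $T(u)=\min(|u|,1)$. We measure the error at node $j$ by
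\begin{equation}\label{eq:D}
D_j(\beta)=\sum_x\bar P(x)\,T\bigl(\Delta_j^\beta(x)\bigr)^2,
\qquad \Delta_j^\beta=\log(\theta_j^\beta/\theta_j^*).
\end{equation}
Let $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

\begin{theorem}\label{thm:ident}
Assume (A1) and let $\bar P=P^*_\varnothing$. For every acyclic $\beta$,
\begin{equation}\label{eq:ident}
\sum_{j=1}^pD_j(\beta)\le\frac{100}{\kappa^2}\sum_{k=1}^pH^2(P_k^*,P_k^\beta).
\end{equation}
In particular, if $\beta\in\Omega$ and $P_k^\beta=P_k^*$ for all $k$, then $\beta=\beta^*$.
\end{theorem}

\begin{theorem}\label{thm:fixed}
Assume (A1) and design (D1), with $p$, $\beta^*$ and the $q_k$ fixed. Let $N_j=n-n_j$. Suppose that $\lambda_n\ge0$ and
\[
m\to\infty,\qquad \lambda_n/m\to0 .
\]
Then, with probability tending to one, $f_{\lambda_n}$ has a global minimizer, and the graph of every global minimizer contains $\G^*$. Uniformly over the global minimizers,
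\[
\norm{\hat\beta_j-\beta_j^*}_2=O_p\bigl(N_j^{-1/2}+\lambda_n/N_j\bigr),\qquad j=1,\dots,p.
\]
Hence $\norm{\hat\beta-\beta^*}_2=O_p(n^{-1/2})$ if also $N\asymp n$ and $\lambda_n=O(\sqrt n)$.
\end{theorem}

Theorem~\ref{thm:ident} is a quantitative form of identifiability. Its constant does not depend on $p$ or on either graph, and it uses no observational data. Theorem~\ref{thm:fixed} shows that the full rate $n^{-1/2}$ is attained even if the number of experiments grows arbitrarily slowly. The proviso $N\asymp n$ only excludes designs in which nearly all rows target one node. No estimator can avoid it, since the edges into node $j$ enter the likelihood through $N_j$ rows.

\begin{remark}
Parameters that are not natural do occur in model \eqref{eq:model}. Take binary variables with positive effects along $1\to2\to3$, and add an edge $1\to3$. The total effect of $X_1$ on $X_3$ is positive when the direct effect is zero, and negative when the direct effect is sufficiently negative. It therefore vanishes at some nonzero direct effect. Theorems~\ref{thm:ident} and~\ref{thm:fixed} cover this parameter.
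\end{remark}

\section{Finite-Sample Theory}\label{sec:finite}

We now let $p$ be arbitrary. Let $d\ge1$ bound the in-degrees of $\G^*$, and let $b\in(0,1]$ be a lower bound on $\norm{\beta^*_{j\cdot i}}_2$ over the edges of $\G^*$. Define
\[
\nu=\min_{i\ne j}\min_x\bar P(x_i,x_j\mid x_k,\ k\ne i,j),\qquad
\nu_d=\max(\nu,\kappa^{2d+1}).
\]
If $d'$ is the largest out-degree of $\G^*$ and $W=\max_i\sum_j\norm{\beta^*_{j\cdot i}}_2$, then, as shown in Lemma~\ref{lem:curv},
\begin{equation}\label{eq:nu}
\nu\ge\kappa^2\max(\kappa^{2d'},e^{-6W}).
\end{equation}
Fix an error probability $\delta\in(0,1)$, put $\Lambda=r^2\log(npr/\delta)$, and assume:
\begin{itemize}
\item[(A2)] $\kappa N\ge\Lambda$.
\end{itemize}
In the next two theorems, $C$ is a constant that depends only on $\kappa$.

\begin{theorem}\label{thm:group}
Assume (A1), (A2) and either design, and let $\lambda\ge16\sqrt{n\Lambda}$. With probability at least $1-\delta$, $f_\lambda$ has a global minimizer over $\Omega$, and every global minimizer satisfies
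\begin{equation}\label{eq:avg}
\frac1p\sum_{j,i}\norm{\hat\beta_{j\cdot i}-\beta^*_{j\cdot i}}_2\le\frac{Cd^2\lambda}{\nu m}.
\end{equation}
If moreover $m>Cd\sqrt p\,\lambda/(\nu b)$, then on the same event $\G_{\hat\beta}$ contains $\G^*$ and
\begin{equation}\label{eq:max}
\max_{j,i}\norm{\hat\beta_{j\cdot i}-\beta^*_{j\cdot i}}_2\le\frac{Cd\lambda}{\nu N},
\qquad
\frac1p\sum_{j,i}\norm{\hat\beta_{j\cdot i}-\beta^*_{j\cdot i}}_2^2\le\frac{C^2d^3\lambda^2}{\nu^2N^2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:cap}
Assume (A1), (A2) and either design. Put $\omega=\lambda^2/n$ and suppose that
\begin{equation}\label{eq:capcond}
\omega\ge48\,d\Lambda,\qquad m\ge\frac{6400\,d\,\omega}{\kappa^4\nu_d\,b^2}.
\end{equation}
With probability at least $1-\delta$, the following statements hold.
\begin{itemize}
\item[(a)] Every global minimizer $\tilde\beta$ of $g_\lambda$ over $\Omega_n$ has $\G_{\tilde\beta}=\G^*$. It is a maximum likelihood estimator for the known graph $\G^*$, and
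\[
\max_{j,i}\norm{\tilde\beta_{j\cdot i}-\beta^*_{j\cdot i}}_2^2\le\frac{Cd\Lambda}{\nu_dN}.
\]
\item[(b)] Let $g^0(\beta)=-\ell(\beta)+\omega|\G_\beta|$, where $|\G_\beta|$ is the number of edges. For every $\beta\in\Omega_n$,
\[
g^0(\beta)-g^0(\tilde\beta)\ge\frac\omega2\,\#\{j:\text{the parents of $j$ in $\G_\beta$ and $\G^*$ differ}\}.
\]
\end{itemize}
\end{theorem}

To read these bounds, regard $\kappa$, $d$ and $\delta$ as fixed and take $\lambda\asymp\sqrt{n\log(np)}$. If $\nu$ is bounded below, then \eqref{eq:avg} gives consistency per node under $\lambda=o(m)$, the same condition as for fixed $p$, with no assumption on the strength of the edges. In design (D2) with fixed $\alpha$, the bound is of order $\sqrt{\log(np)/n}$. Under the additional condition on $m$, and with $N\asymp n$, the squared error per node is of order $\log(np)/n$.

Theorem~\ref{thm:cap} lowers the requirement on $m$ from a multiple of $\lambda$ to a multiple of $\lambda^2/n$. Exact recovery holds when
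\begin{equation}\label{eq:rate}
m\gtrsim b^{-2}\log(np).
\end{equation}
Since $\nu_d\ge\kappa^{2d+1}$, this allows hubs with arbitrarily many children. For fixed $b$, the total sample size can be $O(p\log p)$ in design (D1) and $O(\log p)$ in design (D2). Part (b) also covers inexact optimization: a parameter whose score $g^0$ is within $\varepsilon$ of the minimum has at most $2\varepsilon/\omega$ wrong parent sets.

\begin{remark}
\citet{GFZ} observe that the need for many experiments on each node confines their analysis to $p<n$. This is a feature of design (D1). Their likelihood already permits several targets in a row, and under (D2) both theorems allow $p$, and the number of edges, to be nearly exponential in $n$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Let the $q_k$ be uniform. Consider design (D1) with $n_1=\dots=n_p=m$ and any $n_0$.
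\begin{itemize}
\item[(a)] Let $p=2$ and $r_1=r_2=2$. If $m$ stays bounded, no estimator is consistent at every $\beta^*$.
\item[(b)] Let $p=2$ and $(r_1,r_2)=(2,3)$. If $m\to\infty$ and $\lambda_n/m\not\to0$, there is a $\beta^*$ at which no sequence of global minimizers of $f_{\lambda_n}$ is consistent.
\item[(c)] Let $p\ge32$, $b\in(0,1]$ and $mb^2\le\log\lfloor p/2\rfloor$. For every estimator of the graph there is a binary network, with $\kappa=1/4$, all degrees at most one and all edges of norm $b$, on which it errs with probability at least $1/2$. This also holds for design (D2).
\end{itemize}
\end{proposition}

By (a) and (b), neither condition in Theorem~\ref{thm:fixed} can be weakened in general. In particular, the threshold $\sqrt n$ for $m$ is real when $\lambda_n\asymp\sqrt n$, but it comes from the bias of the penalty and not from sampling error. By (c), condition \eqref{eq:rate} is optimal in both $p$ and $b$ when $n$ is at most polynomial in $p$.

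\section{Discussions}\label{sec:disc}

We have determined how many experiments the group norm estimator needs in fixed dimension, bounded its error in any dimension, and shown that capping the penalty gives exact recovery from a logarithmic number of experiments per node. Every assumption is stated in terms of the true network and the design. Nothing is assumed about how well other graphs fit.

Some limits should be stated. We work with model \eqref{eq:model}, whereas \citet{GFZ} state their asymptotic results for a wider class of smooth conditional models. Like theirs, our theorems concern global optimizers, and we do not show that coordinate descent finds one. The constants are conservative. We do not claim that the dependence on $d$ and $\kappa$, the factor $\sqrt p$ in the second part of Theorem~\ref{thm:group}, or the term $\log n$ in \eqref{eq:rate} is optimal. Purely observational data and unknown targets are outside the scope of these results.

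\appendix
\section*{Appendix: Proofs}

The function $T$ is subadditive and $1$-Lipschitz, and $T(su)\ge sT(u)$ for $s\in[0,1]$. For all real $u$,
\begin{equation}\label{eq:T}
|e^u-1|\ge\frac{|u|}{1+|u|}\ge\frac{T(u)}2,\qquad\text{so}\qquad (e^{u/2}-1)^2\ge\frac{T(u)^2}{16}.
\end{equation}
We use the constants
\[
c_0=\kappa^2/200,\qquad c_1=\kappa^4/3200,\qquad B=2/\kappa^2 .
\]
Fix $i\neq j$, and let $x^{la}$ be $x$ with $x_j$ set to $l$ and $x_i$ set to $a$. Model \eqref{eq:model} gives, for every $x$,
\begin{equation}\label{eq:contrast}
\beta_{jli}(a)-\beta_{jl'i}(a)
=\log\frac{\theta_j^\beta(x^{la})\,\theta_j^\beta(x^{l'1})}{\theta_j^\beta(x^{l'a})\,\theta_j^\beta(x^{l1})}.
\end{equation}
Under \eqref{eq:constraint}, $\beta_{jli}(a)$ is the average of these contrasts over $l'$, and $\beta_{jl0}$ is the log-odds of level $l$ against level $1$ when all other variables equal $1$. Thus $\theta_j^\beta$ determines $\beta_j$, and
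\begin{equation}\label{eq:bounded}
\min_x\theta_j^\beta(x)\ge\varepsilon\quad\Longrightarrow\quad\norm{\beta_j}_\infty\le2\log(1/\varepsilon).
\end{equation}
A group has fewer than $r^2$ coordinates, so $\norm{\beta^*_{j\cdot i}}_2\le2r\log(1/\kappa)\le B$.

Call $\beta_j$ \emph{admissible} if none of its parents is a descendant of $j$ in $\G^*$. If a DAG $\G_\beta$ contains $\G^*$, then every $\beta_j$ is admissible, and replacing any $\beta_j$ by $\beta_j^*$ preserves acyclicity. Replacing $\beta_j$ by $0$ always preserves acyclicity.

\subsection*{A.1\quad Proof of Theorem~\ref{thm:ident}}

Fix $x$ and omit it from the notation. Put $s=\frac12\log(1/\kappa)$ and
\[
u=\frac12\sum_j\Delta_j^\beta,\qquad
u_k=u-\frac12\Delta_k^\beta=\frac12\log\frac{P_k^\beta}{P_k^*},\qquad
z_k=|e^{u_k}-1|,\qquad \bar z=\frac1p\sum_kz_k .
\]
Then $\sum_ku_k=(p-1)u$. Also $u_k\ge u-s$, because $\theta_k^\beta\le1$ and $\theta_k^*\ge\kappa$.

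If $u\ge0$, then $z_k\ge u_k$ gives $\bar z\ge(p-1)u/p\ge u/2$. If $u<0$, put $y_k=\max(-u_k,0)$. Then $y_k\le|u|+s$ and $\sum_ky_k\ge(p-1)|u|$, so \eqref{eq:T} gives
\[
\bar z\ge\frac1p\sum_k\frac{y_k}{1+y_k}\ge\frac{|u|}{2(1+s+|u|)}\ge\frac{T(u)}{2(2+s)}.
\]
In both cases $T(u)\le2(2+s)\bar z$. Since $\Delta_k^\beta=2(u-u_k)$,
\[
T(\Delta_k^\beta)\le2T(u)+2T(u_k)\le4(2+s)\bar z+4z_k .
\]
Minkowski's inequality and $p\bar z^2\le\sum_kz_k^2$ now give $\sum_kT(\Delta_k^\beta)^2\le16(3+s)^2\sum_kz_k^2$.

Multiply by $P^*_\varnothing(x)$ and sum over $x$. We have $P^*_\varnothing=P_k^*\theta_k^*/q_k\le P_k^*/\kappa$ and $\sum_xP_k^*z_k^2=H^2(P_k^*,P_k^\beta)$. This proves \eqref{eq:ident} with the constant $4\{6+\log(1/\kappa)\}^2/\kappa$. That is at most $100/\kappa^2$, because $\kappa\{6+\log(1/\kappa)\}^2$ is increasing on $(0,1/2]$ and is less than $25$ at $1/2$. If the right side of \eqref{eq:ident} vanishes, then $\theta_j^\beta=\theta_j^*$ for all $j$, which for $\beta\in\Omega$ gives $\beta=\beta^*$. \qed

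\subsection*{A.2\quad Two lemmas}

Put $\epsilon_j(\beta)=\max_iT(\norm{\beta_{j\cdot i}-\beta^*_{j\cdot i}}_2)$. If $\beta_j$ omits a true parent, then $\epsilon_j(\beta)\ge b$.

\begin{lemma}\label{lem:curv}
Assume (A1). For $\beta\in\Omega$ we have $c_0D_j(\beta)\ge c_1\nu\,\epsilon_j(\beta)^2$. If $\beta_j$ has at most $d$ parents, $\nu$ may be replaced by $\nu_d$. Moreover, \eqref{eq:nu} holds.
\end{lemma}

\begin{proof}
Let $v=\beta-\beta^*$ and let $i$ attain the maximum in $\epsilon_j$. Some coordinate satisfies $|v_{jli}(a)|\ge\norm{v_{j\cdot i}}_2/r\ge\kappa\norm{v_{j\cdot i}}_2$. By \eqref{eq:constraint} there is an $l'$ with $|v_{jli}(a)-v_{jl'i}(a)|\ge\kappa\norm{v_{j\cdot i}}_2$. By \eqref{eq:contrast}, for every $x$, at least one of $x^{la},x^{l'a},x^{l1},x^{l'1}$ has $T(\Delta_j^\beta)\ge\kappa\epsilon_j/4$. Conditioning on the other $p-2$ coordinates gives $D_j\ge\nu\kappa^2\epsilon_j^2/16$, which is the first claim.

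In both designs $\bar P=\prod_kw_k^*$ factorizes along $\G^*$, with conditional probabilities $w_k^*\in[\kappa,1]$. Here $w_k^*=\theta_k^*$ in (D1) and $w_k^*=\alpha q_k+(1-\alpha)\theta_k^*$ in (D2). By the chain rule in a topological order, each configuration of any $t$ variables has probability at least $\kappa^t$. If $\beta_j$ has at most $d$ parents, then $\Delta_j^\beta$ depends on at most $2d+1$ variables. Hence $D_j\ge\kappa^{2d+1}\kappa^2\epsilon_j^2/16$, which gives the second claim.

For \eqref{eq:nu}, hold all coordinates except $x_i$ and $x_j$ fixed. Then $w_i^*w_j^*\ge\kappa^2$, and $w_i^*w_j^*$ sums to one over $(x_i,x_j)$ by acyclicity. At most $2d'$ of the other factors depend on $(x_i,x_j)$, so their product varies by a factor of at most $\kappa^{-2d'}$. Changing $x_i$ changes $\log w_k^*$, for $k\neq i$, by at most $2\sqrt2\norm{\beta^*_{k\cdot i}}_2$, and likewise for $x_j$. So the product also varies by a factor of at most $e^{6W}$.
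\end{proof}

Write $R_j(\beta)=\ell_j(\beta_j)-\ell_j(\beta_j^*)$, $R=\sum_jR_j$ and $U_j(\beta)=\sum_{h=1}^nT(\Delta_j^\beta(\mathcal X_h))^2$. The quantities $R_j$, $U_j$ and $D_j$ depend on $\beta$ only through $\beta_j$.

\begin{lemma}\label{lem:exp}
Assume (A1), and let $\beta$ be a nonrandom array, not necessarily satisfying \eqref{eq:constraint}. Then $\E e^Z\le1$ in each of the following cases:
\begin{itemize}
\item[(i)] design (D1), $\beta$ acyclic, and $Z=R/2+c_0m\sum_jD_j$;
\item[(ii)] design (D2), $\beta$ acyclic, and $Z=R/2+(\alpha\kappa^2/64)\sum_jU_j$;
\item[(iii)] design (D2), and $Z=nD_j/2-U_j$;
\item[(iv)] either design, $\beta_j$ admissible, and $Z=R_j/2+c_0ND_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By independence,
\[
\E e^{R/2}=\prod_h\Bigl\{1-\tfrac12H^2(P^*_{M_h},P^\beta_{M_h})\Bigr\}\le\exp\Bigl\{-\frac m2\sum_kH^2(P_k^*,P_k^\beta)\Bigr\}.
\]
Now apply Theorem~\ref{thm:ident}.

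(ii) Put $w_j=\alpha q_j+(1-\alpha)\theta_j^\beta$ and $a_j=\alpha q_j+(1-\alpha)(\theta_j^*\theta_j^\beta)^{1/2}$. Expanding and using \eqref{eq:T},
\[
w_j^*w_j-a_j^2=\alpha(1-\alpha)q_j\theta_j^*\bigl(e^{\Delta_j^\beta/2}-1\bigr)^2\ge\alpha\kappa^2T(\Delta_j^\beta)^2/32 .
\]
Since $w_j^*w_j\le1$, it follows that $a_j\exp\{\alpha\kappa^2T(\Delta_j^\beta)^2/64\}\le(w_j^*w_j)^{1/2}$. Summing first over the target set and then over $x$, the contribution of one row to $\E e^Z$ is
\[
\sum_x\prod_ja_j(x)\exp\bigl\{\alpha\kappa^2T(\Delta_j^\beta(x))^2/64\bigr\}
\le\sum_x\Bigl\{\prod_jw_j^*(x)\prod_jw_j(x)\Bigr\}^{1/2}.
\]
Both products on the right are probability mass functions, since $\beta^*$ and $\beta$ are acyclic. The sum is at most one by the Cauchy--Schwarz inequality.

(iii) This follows from $e^{-y}\le1-y/2$ on $[0,1]$ and the independence of the rows.

(iv) Consider a row with target set $M\not\ni j$. Given the nondescendants of $j$, the variable $X_j$ has distribution $\theta_j^*$, and $\theta_j^\beta$ is a probability mass function in $x_j$. Hence $e^{\Delta_j^\beta}$ has mean one under $P_M^*$, and
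\[
\E_Me^{\Delta_j^\beta/2}=1-\tfrac12\E_M\bigl(e^{\Delta_j^\beta/2}-1\bigr)^2\le1-\E_MT(\Delta_j^\beta)^2/32 .
\]
In (D1), $P_M^*\ge\kappa\bar P$ and there are at least $N$ such rows. In (D2), we average over $M$ and use $\Pr(j\notin M_h\mid\mathcal X_h)=(1-\alpha)\theta_j^*/w_j^*\ge(1-\alpha)\kappa$. In both designs $\E e^{R_j/2}\le\exp(-\kappa ND_j/32)$, and $\kappa/32\ge c_0$.
\end{proof}

\subsection*{A.3\quad Proof of Theorem~\ref{thm:fixed}}

Let $\mathcal Q$ be the compact set of distributions that give each configuration mass at least $\kappa^p/2$. Put $F_j(Q,\beta_j)=-\sum_xQ(x)\log\theta_j^\beta(x)$, with $\beta_j$ subject to \eqref{eq:constraint}. By \eqref{eq:bounded}, there is a fixed closed ball $\mathcal B_j$ that contains $\beta_j^*$ and every $\beta_j$ with $F_j(Q,\beta_j)\le F_j(Q,0)=\log r_j$ for some $Q\in\mathcal Q$.

The second derivative of $F_j(Q,\cdot)$ in a direction $v$ is an average over $x$ of the variance, over levels, of the linear predictor of $v$. It vanishes only if that predictor is constant across levels for every $x$, which forces $v=0$. By compactness, $F_j(Q,\cdot)$ is $\mu$-strongly convex on $\mathcal B_j$ for some $\mu>0$, for all $j$ and $Q\in\mathcal Q$.

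Let $\hat Q_j$ be the empirical distribution of the rows in $\mathcal O_j$, so that $\ell_j=-N_jF_j(\hat Q_j,\cdot)$. Its mean $Q_j$ has all masses at least $\kappa^p$, and $\E\norm{\hat Q_j-Q_j}_2^2\le1/N_j$. Since $N_j\ge m\to\infty$, with probability tending to one all $\hat Q_j$ lie in $\mathcal Q$. We work on this event. Any $\beta_j\notin\mathcal B_j$ is then strictly improved by setting it to zero. So global minimizers exist, and all of them lie in $\prod_j\mathcal B_j$.

For a DAG $\G$, let $\beta_j^\G\in\mathcal B_j$ minimize $F_j(Q_j,\cdot)$ over the parameters supported on $\G$. The array $\beta^\G$ may depend on $n$, but it is not random. The gradient of $F_j$ is linear in $Q$, with coefficients bounded on $\mathcal B_j$, and at $(Q_j,\beta_j^\G)$ it vanishes in the directions allowed by $\G$. Hence there is a $\zeta_n=O_p(1)$ such that, for all $\G$, all $j$ and all $\beta_j\in\mathcal B_j$ supported on $\G$,
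\begin{equation}\label{eq:wilks}
\ell_j(\beta_j)-\ell_j(\beta_j^\G)\le\zeta_n\sqrt{N_j}\,\norm{\beta_j-\beta_j^\G}_2-\frac\mu2N_j\norm{\beta_j-\beta_j^\G}_2^2\le\frac{\zeta_n^2}{2\mu}.
\end{equation}

Suppose that $\G$ does not contain $\G^*$. Lemma~\ref{lem:curv} gives $c_0\sum_jD_j(\beta^\G)\ge c_1\nu b^2$. Lemma~\ref{lem:exp}(i) and Markov's inequality then give $R(\beta^\G)\le-c_1\nu b^2m$ with probability tending to one. By \eqref{eq:wilks}, uniformly over $\beta\in\prod_j\mathcal B_j$ supported on $\G$,
\[
f_{\lambda_n}(\beta)-f_{\lambda_n}(\beta^*)\ge c_1\nu b^2m-\frac{p\zeta_n^2}{2\mu}-\lambda_n\sum_{j,i}\norm{\beta^*_{j\cdot i}}_2 .
\]
The right side is positive with probability tending to one. There are finitely many DAGs, so with probability tending to one the graph of every global minimizer contains $\G^*$.

If $\G$ contains $\G^*$, the parents of $j$ in $\G$ include the true parents and no true descendants. Under $Q_j$, the conditional distribution of $X_j$ given these parents is therefore $\theta_j^*$, and $\beta_j^\G=\beta_j^*$. A global minimizer with graph $\G$ is not improved by replacing $\hat\beta_j$ with $\beta_j^*$. So \eqref{eq:wilks} gives
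\[
\frac\mu2N_j\norm{\hat\beta_j-\beta_j^*}_2^2\le\bigl(\zeta_n\sqrt{N_j}+\sqrt p\,\lambda_n\bigr)\norm{\hat\beta_j-\beta_j^*}_2,
\]
which is the stated rate. \qed

\subsection*{A.4\quad A uniform likelihood inequality}

Define the complexity of $\beta_j$ by
\[
K(\beta_j)=\Lambda+\sum_i\min\bigl\{\sqrt{n\Lambda}\,\norm{\beta_{j\cdot i}}_2,\ \Lambda\bigr\}.
\]
In the following bound, only the nodes at which $\beta$ differs from the truth are charged, and each of them contributes its own negative term.

\begin{lemma}\label{lem:unif}
Assume (A1) and (A2). With probability at least $1-\delta/2$, every $\beta\in\Omega_n$ satisfies
\begin{align}
R(\beta)&\le\sum_{j:\,\beta_j\ne\beta_j^*}\{8K(\beta_j)-c_0mD_j(\beta)\},\label{eq:global}\\
R_j(\beta)&\le8K(\beta_j)-c_0ND_j(\beta)\quad\text{whenever $\beta_j$ is admissible}.\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a grid.} Put $L=\log(npr/\delta)\ge1$ and $\tau=\sqrt{L/n}$. Let $\Gamma_j$ consist of $\beta_j^*$ and all vectors $\gamma_j$ whose coordinates are multiples of $\tau$ of absolute value at most $n^2+\tau$. We do not impose \eqref{eq:constraint} on them. Set $k_j=0$ if $\gamma_j=\beta_j^*$ and $k_j=1+\norm{\gamma_j}_0$ otherwise, and let $k=\sum_jk_j$.

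A node has at most $pr^2$ coordinates, each with at most $4n^3$ nonzero grid values. Hence
\[
\sum_{\gamma_j\ne\beta_j^*}e^{-3Lk_j}\le e^{-3L}(1+4n^3e^{-3L})^{pr^2}\le2e^{-3L},
\qquad
\sum_{\gamma\ne\beta^*}e^{-3Lk}\le(1+2e^{-3L})^p-1\le4pe^{-3L}.
\]
Note that $4pe^{-3L}\le\delta/6$. Apply Markov's inequality to the variables of Lemma~\ref{lem:exp}, with threshold $3Lk$ in (i) or (ii) and threshold $3Lk_j$ in (iii) and (iv). They vanish at the true parameter. By a union bound, with probability at least $1-\delta/2$ none of them exceeds its threshold at any eligible grid point.

On this event, for all acyclic $\gamma\in\prod_j\Gamma_j$ and all admissible $\gamma_j\in\Gamma_j$, respectively,
\begin{equation}\label{eq:grid}
R(\gamma)\le7Lk-2c_0m\sum_jD_j(\gamma),\qquad
R_j(\gamma)\le7Lk_j-2c_0ND_j(\gamma).
\end{equation}
These are immediate from (i) and (iv), except for the first one in design (D2). There, (ii) and (iii) give
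$R\le6Lk-(\alpha\kappa^2/32)\sum_j(nD_j/2-3Lk_j)\le7Lk-(\kappa^2/64)m\sum_jD_j$.

\emph{Step 2: rounding.} Fix data in this event and fix $\beta\in\Omega_n$. If $\beta_j=\beta_j^*$, let $\gamma_j=\beta_j^*$. Otherwise, round each coordinate $y$ of $\beta_j$ at random to one of the two adjacent multiples of $\tau$, independently and with mean $y$. Zero stays zero, so acyclicity and admissibility are preserved. The rounded coordinate is nonzero with probability at most $T(y/\tau)$ and has variance at most $\tau^2T(y/\tau)$.

Let $t_j$ be the sum of $T(y/\tau)$ over the coordinates of $\beta_j$, and let $\E'$ denote expectation over the rounding. Then $\E'k_j\le1+t_j$. For each $x$, the change $\xi\in\mathbb R^{r_j}$ in the linear predictors of node $j$ satisfies $\E'\xi=0$ and $\E'\norm\xi_2^2\le\tau^2t_j$. The map $\eta\mapsto\eta_l-\log\sum_{l'}e^{\eta_{l'}}$ has gradient of norm at most $\sqrt2$ and Hessian bounded below by $-I$. The Hessian bound gives
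\[
\E'R_j(\gamma)\ge R_j(\beta)-n\tau^2t_j/2=R_j(\beta)-Lt_j/2 .
\]
The gradient bound gives $T(\Delta_j^\beta)^2\le2T(\Delta_j^\gamma)^2+4\norm\xi_2^2$, and so
\[
\E'D_j(\gamma)\ge D_j(\beta)/2-2\tau^2t_j .
\]
Take $\E'$ in \eqref{eq:grid} and use $4c_0n\tau^2\le L/2$. This yields \eqref{eq:global} and \eqref{eq:local} with $L(1+t_j)$ in place of $K(\beta_j)$.

Finally, the intercepts contribute at most $r-1$ to $t_j$, and the group $\beta_{j\cdot i}$ contributes at most $\min(r\norm{\beta_{j\cdot i}}_2/\tau,\,r^2)$. Since $\Lambda=r^2L$, we have $L(1+t_j)\le K(\beta_j)$.
\end{proof}

\begin{lemma}\label{lem:box}
Assume (A1) and (A2). Then $\beta^*\in\Omega_n$. With probability at least $1-\delta/2$, for all $j$ and all $\beta_j$ satisfying \eqref{eq:constraint},
\[
\ell_j(\beta_j)\ge\ell_j(0)\quad\Longrightarrow\quad\max_l|\beta_{jl0}|\le n\log r+2\sum_i\norm{\beta_{j\cdot i}}_2 .
\]
\end{lemma}

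\begin{proof}
The first claim follows from \eqref{eq:bounded} and $n\ge1/\kappa$. The probability that some level of some $X_j$ is absent from the rows in $\mathcal O_j$ is at most $pre^{-\kappa N}\le\delta/2$. Suppose that all levels are present. The terms of $\ell_j$ are negative and $\ell_j(0)\ge-n\log r$, so the premise gives $\log\theta_j^\beta(\mathcal X_h)\ge-n\log r$ for each $h\in\mathcal O_j$. In a row where $X_j=l$, this implies $\eta_{jl'}-\eta_{jl}\le n\log r$ for all $l'$. Hence $\beta_{jl'0}-\beta_{jl0}\le n\log r+2\sum_i\norm{\beta_{j\cdot i}}_2$ for all $l,l'$. Now use $\beta_{j10}=0$.
\end{proof}

In the next two proofs we work on the intersection of the events of Lemmas~\ref{lem:unif} and~\ref{lem:box}.

\subsection*{A.5\quad Proof of Theorem~\ref{thm:group}}

Suppose that $f_{\lambda,j}(\beta_j)\le f_{\lambda,j}(0)$. Then $\ell_j(\beta_j)\ge\ell_j(0)$ and $\sum_i\norm{\beta_{j\cdot i}}_2\le(n\log r)/\lambda$. Since $\lambda\ge2$ and $n\ge r^2$, Lemma~\ref{lem:box} gives $\norm{\beta_j}_\infty\le2n\log r\le n^2$. Any other $\beta_j$ is strictly improved by setting it to zero. So $f_\lambda$ attains its minimum over $\Omega$, and all minimizers lie in $\Omega_n$.

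Let $\hat\beta$ be a minimizer. Put $v=\hat\beta-\beta^*$, $V_j=\sum_i\norm{v_{j\cdot i}}_2$ and $\epsilon_j=\epsilon_j(\hat\beta)$. In $K(\hat\beta_j)$, bound the terms of the true parents by $\Lambda$ and the others by $\sqrt{n\Lambda}\,\norm{v_{j\cdot i}}_2$. This gives
\[
8K(\hat\beta_j)\le16d\Lambda+\lambda V_j/2 .
\]
By the triangle inequality,
\[
\norm{\beta^*_{j\cdot i}}_2-\norm{\hat\beta_{j\cdot i}}_2\le2\min(\norm{v_{j\cdot i}}_2,\norm{\beta^*_{j\cdot i}}_2)-\norm{v_{j\cdot i}}_2 .
\]
The minimum is at most $B\epsilon_j$ for a true parent and is zero otherwise. With Lemma~\ref{lem:curv}, we obtain for $0<t\le n$
\begin{align}
&8K(\hat\beta_j)-c_0tD_j(\hat\beta)+\lambda\sum_i\bigl(\norm{\beta^*_{j\cdot i}}_2-\norm{\hat\beta_{j\cdot i}}_2\bigr)\nonumber\\
&\qquad\le16d\Lambda+2Bd\lambda\epsilon_j-c_1\nu t\epsilon_j^2-\frac\lambda2V_j
\le\frac{Ad^2\lambda^2}{\nu t}-\frac{c_1\nu t}2\epsilon_j^2-\frac\lambda2V_j,\label{eq:node}
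\end{align}
where $A=1+2B^2/c_1$. The last step uses $\Lambda\le\lambda^2/(256n)$ and the arithmetic--geometric mean inequality.

Take $C=\max(2A,\sqrt{2A/c_1})$. Combining $f_\lambda(\hat\beta)\le f_\lambda(\beta^*)$ with \eqref{eq:global}, and with \eqref{eq:node} for $t=m$, gives
\[
\sum_jV_j\le\frac{Cpd^2\lambda}{\nu m},\qquad \sum_j\epsilon_j^2\le\frac{C^2pd^2\lambda^2}{\nu^2m^2}.
\]
The first inequality is \eqref{eq:avg}.

Now suppose that $m>Cd\sqrt p\,\lambda/(\nu b)$. The second inequality gives $\epsilon_j<b$ for all $j$, so $\G_{\hat\beta}$ contains $\G^*$. Each $\hat\beta_j$ is then admissible and satisfies $f_{\lambda,j}(\hat\beta_j)\le f_{\lambda,j}(\beta_j^*)$. By \eqref{eq:local}, and \eqref{eq:node} for $t=N$,
\[
V_j\le\frac{Cd^2\lambda}{\nu N},\qquad\epsilon_j\le\frac{Cd\lambda}{\nu N}.
\]
Since $\epsilon_j<1$, we have $\epsilon_j=\max_i\norm{v_{j\cdot i}}_2$ and $\sum_i\norm{v_{j\cdot i}}_2^2\le\epsilon_jV_j$. This proves \eqref{eq:max}. \qed

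\subsection*{A.6\quad Proof of Theorem~\ref{thm:cap}}

The second condition in \eqref{eq:capcond} says that $c_1\nu_dmb^2\ge2d\omega$. Let $\beta^o$ be any maximizer of $\ell$ over the members of $\Omega_n$ supported on $\G^*$. This maximization separates over the nodes.

\emph{Step 1: the edge-count objective.} Let $\beta\in\Omega_n$. Let $s_j$ and $d_j$ be the numbers of parents of $j$ in $\G_\beta$ and $\G^*$, and let $\mathcal J$ be the set of nodes whose two parent sets differ. Define $\beta'$ by $\beta_j'=\beta_j$ for $j\in\mathcal J$ and $\beta_j'=\beta_j^*$ otherwise. It has the same graph as $\beta$, so $\beta'\in\Omega_n$.

We have $\ell_j(\beta_j)\le\ell_j(\beta_j^o)$ for $j\notin\mathcal J$, and $\ell_j(\beta_j^*)\le\ell_j(\beta_j^o)$ for all $j$. Hence $\ell(\beta)-\ell(\beta^o)\le R(\beta')$. By \eqref{eq:global} and $K(\beta_j)\le\Lambda(1+s_j)$,
\[
g^0(\beta)-g^0(\beta^o)\ge\sum_{j\in\mathcal J}\bigl\{\omega(s_j-d_j)-8\Lambda(1+s_j)+c_0mD_j(\beta)\bigr\}.
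\]
We claim that each summand is at least $\omega/2$. If $s_j>d_j$, then $1+s_j\le3d(s_j-d_j)$, and the summand is at least $(\omega-24d\Lambda)(s_j-d_j)\ge\omega/2$. If $s_j\le d_j$, then $\beta_j$ has at most $d$ parents and omits a true one. Lemma~\ref{lem:curv} shows that the summand is at least
\[
-d\omega-16d\Lambda+c_1\nu_dmb^2\ge d\omega-\omega/3\ge\omega/2 .
\]
Therefore
\begin{equation}\label{eq:growth}
g^0(\beta)-g^0(\beta^o)\ge\omega|\mathcal J|/2 .
\end{equation}
Taking $\beta=\beta^o$ shows that $\G_{\beta^o}=\G^*$. It follows that the minimizers of $g^0$ over $\Omega_n$ are exactly the maximizers $\beta^o$.

\emph{Step 2: the capped objective.} Let $\tilde\beta$ minimize $g_\lambda$. Suppose that one of its groups equals $t_0u$, with $\norm u_2=1$ and $0<t_0<\lambda/n$. Let $\varphi(t)$ be the log-likelihood when this group is replaced by $tu$. Optimality gives $\varphi'(t_0)=\lambda$.

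The quantity $-\varphi''(t)$ is a sum of at most $n$ variances of variables with range at most $\sqrt2$, so $\varphi''\ge-n/2$. Thus $\varphi(t_0+2\lambda/n)\ge\varphi(t_0)+\omega$, while the penalty rises by $\omega-\lambda t_0<\omega$. The new point is feasible, because $\omega\le m\le n$ implies $t_0+2\lambda/n\le3$. This contradicts optimality.

Every nonzero group of $\tilde\beta$ therefore pays the full penalty $\omega$. Since $g_\lambda\le g^0$ everywhere,
\[
g^0(\tilde\beta)=g_\lambda(\tilde\beta)\le g_\lambda(\beta^o)\le g^0(\beta^o).
\]
So $\tilde\beta$ is one of the maximizers $\beta^o$. Its graph is $\G^*$, and \eqref{eq:growth} is part (b).

\emph{Step 3: the error.} By \eqref{eq:local} and Lemma~\ref{lem:curv},
\[
0\le R_j(\tilde\beta)\le16d\Lambda-c_1\nu_dN\epsilon_j(\tilde\beta)^2 .
\]
Hence $\epsilon_j(\tilde\beta)^2\le16d\Lambda/(c_1\nu_dN)$. This is less than one by \eqref{eq:capcond}, so the truncation is inactive and the bound in (a) follows.

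In particular, all groups of $\tilde\beta$ have norm at most $B+1$. By Lemma~\ref{lem:box}, its intercepts are at most $n\log r+2d(B+1)$ in absolute value. Both bounds are below $n^2$, since $n\ge m\ge6400\,d/\kappa^4$. The constraint $\norm\beta_\infty\le n^2$ is thus inactive. By concavity, $\tilde\beta$ maximizes $\ell$ over all parameters supported on $\G^*$. \qed

\subsection*{A.7\quad Proof of Proposition~\ref{prop:lower}}

We use two standard facts \citep[Chapter~2]{Tsy}. The two error probabilities of any test between $P_0$ and $P_1$ sum to at least $\frac12e^{-\KL(P_1\|P_0)}$. If $\KL(P_k\|P_0)\le I$ for $k=1,\dots,J$, then by Fano's inequality any rule for identifying $k$ has maximal error probability at least $1-(I+\log2)/\log J$.

\emph{Parts (a) and (c).} Divide the nodes into $J=\lfloor p/2\rfloor$ pairs, leaving any remaining node isolated and uniform. In the base network, each pair carries one edge. The parent is uniform on two levels, and the child copies it with probability $(1+t)/2$. Choose $t$ so that the norm of the edge, which is $\sqrt2\log\{(1+t)/(1-t)\}$, equals $b$. Then $t^2\le b^2/8$, and (A1) holds with $\kappa=1/4$. Network $k$ is obtained by reversing the edge of pair $k$.

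A row has the same distribution under network $k$ and the base network unless exactly one node of pair $k$ is targeted. In that case the pair is uniform under one network and has cell probabilities $(1\pm t)/4$ under the other. The divergence between these two distributions is at most $t^2$ in either direction. The expected number of such rows is at most $2m$ in both designs. So the divergence between the distributions of the full data is at most $mb^2/4$, whatever the value of $n_0$.

For $p=2$ and $b=1$, the first fact gives (a). Under the assumptions of (c), the second fact gives an error probability of at least $1-1/4-\log2/\log J\ge1/2$.

\emph{Part (b).} Pass to a subsequence along which $\lambda_n\ge\varepsilon m$ for some $\varepsilon>0$. Let $\beta^*$ have zero intercepts and the single edge $\beta^*_{2\cdot1}=(0,u,-u)$, of norm $\sqrt2u$, where $u>0$ is small.

With two nodes, either orientation parameterizes all positive joint distributions. So each $\beta$ supported on $1\to2$ has a counterpart $\rho(\beta)$ supported on $2\to1$ with the same observational distribution, and $\rho$ is smooth. The log odds ratios under $\beta^*$ are $u$ and $-u$. By \eqref{eq:contrast} and \eqref{eq:constraint}, the edge of $\rho(\beta^*)$ has four coordinates $\pm u/2$, and so has norm $u$.

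Suppose that global minimizers $\hat\beta$ converge to $\beta^*$ in probability. Their graph is then $1\to2$ with probability tending to one. Observational rows contribute equally to $\ell(\hat\beta)$ and $\ell(\rho(\hat\beta))$. The law of large numbers for the two interventional blocks gives
\[
f_{\lambda_n}(\hat\beta)-f_{\lambda_n}(\rho(\hat\beta))
=\lambda_n\bigl\{(\sqrt2-1)u+o_p(1)\bigr\}-m\{\psi(u)+o_p(1)\},
\]
where $\psi(u)=\sum_{k=1}^2\KL(P_k^*\|P_k^{\rho(\beta^*)})$. These four distributions are smooth in $u$ and uniform at $u=0$, so $\psi(u)=O(u^2)$. Choose $u$ with $\psi(u)<\varepsilon(\sqrt2-1)u$. The displayed difference is then positive with probability tending to one, which contradicts the optimality of $\hat\beta$. \qed

\end{document}
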